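# Conjugate Gradients with Indefinite Preconditioners: How Many Consecutive Iterates Can Be Bad?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some interior point codes apply the classical conjugate gradient method to an indefinite matrix $H$ with an indefinite preconditioner $P$. The usual justification requires equal constraint blocks, so any dual regularization of $P$ must be copied into $H$. We ask what happens when it is not, and study arbitrary nonsingular symmetric $H$ and $P$ in exact arithmetic. Suppose that $P^{-1}H$ has simple eigenvalues (a weaker condition suffices). Let $d$ be the number of nonreal eigenvalues plus the number of sign changes of $u^THu$ over the real eigenvectors $u$, ordered by eigenvalue. For every starting point, as long as the method does not break down, any $d+1$ consecutive iterates include one whose error is within an explicit factor of the smallest error attainable one step earlier. The factor depends only on the eigenvalues and these signs. If there is a real eigenvalue, $d$ consecutive errors can all be arbitrarily large. With a Jacobi approximation of the Hessian and $m$ constraints, regularizing only $P$ can give $d=2m$ although all eigenvalues are arbitrarily close to one. Scaling the diagonal down restores $d=1$.

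**Keywords:** interior point methods, conjugate gradients, indefinite preconditioners, regularization

## 1. Introduction

The Newton direction of an interior point method for convex optimization is obtained from an augmented system

$$
Hv=b,\qquad H=\begin{bmatrix} C & A^T\\ A & -F\end{bmatrix}. \tag{1}
$$

Here $C=Q+\Theta_1^{-1}\in\mathcal R^{n\times n}$, the sum of the Hessian and a diagonal barrier term, is positive definite. The matrix $F$ is diagonal and positive semidefinite, and $A\in\mathcal R^{m\times n}$ has full row rank. Up to a change of signs, Bergamaschi, Gondzio and Zilli [4] precondition (1) with

$$
P=\begin{bmatrix} E & A^T\\ A & -F-R\end{bmatrix}, \tag{2}
$$

where $E=\mathrm{diag}(C)$ and $R=0$.

Two features of their work prompt our question. First, the classical conjugate gradient method (CG) was the fastest of their solvers, or nearly so, on 13 of 14 problems, although neither $H$ nor $P$ is definite. Second, they stabilize the factorization of $P$ by regularizing its pivots, and add the same terms to $H$. This keeps the last $m$ rows of the two matrices equal, but it changes the Newton direction. *Does CG still converge if only the preconditioner is regularized, that is, if $R\ne0$?*

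The standard theory does not answer this. When $R=0$ and the starting point satisfies the second block equation, CG is equivalent to a method for a positive definite system [8, 12, 15, 17]. Once the constraint blocks differ, this equivalence is lost and eigenvalues may become complex, as in [3]. When $H-P$ is definite, one can change the inner product [18, 21], but this gives a different algorithm.

With indefinite $P$, CG is a special case of the biconjugate gradient method [9]. The deterministic bounds for that method and for QMR in [1, 10] contain constants determined by the Krylov subspaces or by the Lanczos process. These depend on the starting point and are not known in advance.

The same difficulty is familiar in Padé approximation. For a weight with only two sign changes, the zeros of the orthogonal polynomials can be dense in the plane [19]. The closest positive results known to us are asymptotic. Beckermann [2] treats bounded recurrence coefficients. Derevyagin and Derkach [6] treat definitizable functions with one turning point, and obtain convergence on the real axis under an additional boundedness condition.

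We show that a single integer $d$, determined by $H$ and $P$, governs the problem. For regular pairs, which include all pairs with simple eigenvalues, one of any $d+1$ consecutive CG iterates is nearly optimal, with a constant independent of the starting point. We assume nothing about the recurrence coefficients except that no exact breakdown occurs. For *every* regular pair with a real eigenvalue, the number $d+1$ is the smallest possible. A bound in a seminorm holds without regularity. The constants do not involve the dimension or the inertia of $H$.

Section 2 defines $d$, and Section 3 collects the properties of the iterative methods that we need. Section 4 contains the convergence analysis. In Section 5 we return to (1)–(2) and answer the question above. Section 6 gives our conclusions.

## 2. Linear algebra of indefinite pairs

In Sections 2–4, $H$ and $P$ are arbitrary real, symmetric, nonsingular matrices. We put

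$$
T=P^{-1}H,\qquad \beta=\max|\lambda|,\qquad \kappa=\beta/\min|\lambda|,
$$

where $\lambda$ runs over the eigenvalues of $T$. The matrix $H\varphi(T)$ is symmetric for every rational function $\varphi$ defined on the spectrum. In particular, $u^THu'=0$ for eigenvectors belonging to different eigenvalues. Transposes are always taken without conjugation.

Following Langer [14], we call a nonzero real polynomial $\Omega$ *definitizing* if $W=H\Omega(T)$ is positive semidefinite. We then write

$$
\|v\|_\Omega^2=v^TWv,\qquad L=\max_{|\zeta|\le2\beta}|\Omega(\zeta)|.
$$

Since $WT=T^TW$, the matrix $T$ induces a self-adjoint operator on the quotient by $\ker W$. Hence, for real $v$, we have $\|v\|_\Omega\le(\kappa/\beta)\|Tv\|_\Omega$ and

$$
v^TW(\zeta I-T)^{-1}v=\sum_{\lambda\ \mathrm{real}}\frac{c_\lambda}{\zeta-\lambda},\qquad c_\lambda\ge0,\quad \sum c_\lambda=\|v\|_\Omega^2. \tag{3}
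$$

We call the pair $(H,P)$ *regular* if $T$ is diagonalizable, its nonreal eigenvalues are simple, and $H$ is definite on the eigenspace of each real eigenvalue. The sign of $H$ on that eigenspace is the *type* of the eigenvalue. If all eigenvalues are simple, the pair is regular, because an eigenvector with $u^THu=0$ would be $H$-orthogonal to the whole space.

List the distinct real eigenvalues of a regular pair in increasing order. The *index* of the pair is

$$
d=(\text{number of nonreal eigenvalues})+(\text{number of changes of type in the list}). \tag{4}
$$

For example, $d=0$ if $H$ is definite, and $d=1$ if $P$ is definite and $H$ is not.

Choose a point $\theta_i$ strictly between each two neighbours of opposite type, and let

$$
\Omega(t)=\pm\prod_{\xi\ \mathrm{nonreal}}(t-\xi)\prod_i(t-\theta_i). \tag{5}
$$

The sign is chosen so that $\Omega(\lambda)$ has the sign of the type at each real eigenvalue. This polynomial is definitizing and has degree $d$. Let $g>0$ be the smallest of the numbers $|\Omega(\lambda)|$, for real eigenvalues $\lambda$, and $|\Omega'(\xi)\,\mathrm{Im}\,\xi|$, for nonreal eigenvalues $\xi$.

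A regular pair has a natural energy norm. Decompose a real vector as $v=\sum_\lambda v_\lambda$ along the eigenspaces and put

$$
\|v\|_*^2=\sum_\lambda|v_\lambda^THv_\lambda|.
$$

This is the usual energy norm when $H$ is positive definite. It satisfies

$$
|v^THv'|\le\|v\|_*\|v'\|_*,\qquad \|v\|_*\le(\kappa/\beta)\|Tv\|_*. \tag{6}
$$

## 3. Iterative methods

Given $v_0$, write $e_j=H^{-1}b-v_j$ for the error, $r_j=He_j$ for the residual, and

$$
z_j=P^{-1}r_j=Te_j,\qquad \rho_j=r_j^Tz_j .
$$

Starting from $p_0=z_0$, CG computes

$$
a_j=\frac{\rho_j}{p_j^THp_j},\qquad v_{j+1}=v_j+a_jp_j,\qquad p_{j+1}=z_{j+1}+\frac{\rho_{j+1}}{\rho_j}p_j. \tag{7}
$$

We say that CG *completes $l$ steps* if $\rho_j\neq0$ and $p_j^THp_j\ne0$ for all $j<l$.

Let $\mathcal K_j=\mathrm{span}\{z_0,\dots,T^{j-1}z_0\}$. The usual relations do not require definiteness [9]: for $j\le l$,

$$
e_j\in e_0+\mathcal K_j,\qquad e_j^TH\mathcal K_j=0,\qquad p_j^TH\mathcal K_j=0. \tag{8}
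$$

Moreover $p_j=s_j(T)z_0$, where $s_j$ is a real polynomial of exact degree $j$ whose leading coefficient is $-a_{j-1}$ times that of $s_{j-1}$. Since $\rho_j=p_j^THe_j$, (8) gives

$$
\rho_j=p_j^THe\qquad\text{for every } e\in e_0+\mathcal K_j. \tag{9}
$$

For a regular pair, exact breakdown is exceptional (compare [13]). By (8), CG completes $l$ steps if the Gram determinants of $z_0,\dots,T^{j-1}z_0$ with respect to $H$ and to $P$ are nonzero for all $j\le l$. These determinants are polynomials in $z_0$. They are nonzero at a possibly complex sum of $j$ eigenvectors with distinct eigenvalues and $u^THu\ne0$, because the Vandermonde matrix is nonsingular. Thus, for almost every $v_0$, CG completes as many steps as $T$ has distinct eigenvalues, and then has the solution.

We also consider the simplified QMR method [11], with right preconditioning, unit weights and no look-ahead. Its $k$th iterate is the weighted mean of $v_0,\dots,v_k$ with weights proportional to $\|r_j\|_2^{-2}$ [20]. By the Cauchy–Schwarz inequality, its residual satisfies

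$$
\|r_k^{Q}\|_2\le\sqrt{k+1}\,\min_{j\le k}\|r_j\|_2. \tag{10}
$$

Finally, $r_k^G$ denotes the residual of full GMRES, which minimizes $\|He\|_2$ over $e\in e_0+\mathcal K_k$.

## 4. Convergence analysis

A large error arises when $\rho_{j-1}$ is small compared with the product of the sizes of $p_{j-1}$ and $p_j$. We attach to each direction an integer between $-d$ and $d$, and show that every such step increases it by at least two. At most $d$ such steps can therefore occur in succession.

### 4.1. Near breakdowns

The first lemma is an elementary rational case of the factorization of generalized Nevanlinna functions [7], together with two estimates.

**Lemma 4.1.** *Let $\Omega$ be definitizing of degree $d$ and let $v$ be real. Then*

$$
\Omega(\zeta)\,v^TH(\zeta I-T)^{-1}v=q(\zeta)h(\zeta),
$$

*where $q$ is a polynomial of degree at most $d$, and $h$ is analytic for $|\zeta|>\beta$ with $|h(\zeta)|\ge1/(2|\zeta|)$ there. The number $M=\max_{|\zeta|\le\beta}|q(\zeta)|$ satisfies $\|v\|_\Omega^2\le M$. If the pair is regular and $\Omega$ is given by (5), then also $g\|v\|_*^2\le(d+1)M$.*

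**Proof:** Call the left-hand side $\Phi(\zeta)$. It is the sum of the function (3) and a real polynomial of degree less than $d$.

Let $t_1<\dots<t_l$ be the points with $c_\lambda>0$, and suppose first that $l\ge1$. On $(t_i,t_{i+1})$ the function $\Phi$ passes from $+\infty$ to $-\infty$, so it has a zero $y_i$. By interlacing,

$$
h(\zeta):=\frac{\prod_{i<l}(\zeta-y_i)}{\prod_{i\le l}(\zeta-t_i)}=\sum_{i}\frac{\nu_i}{\zeta-t_i},\qquad \nu_i>0,\quad\sum_i\nu_i=1.
$$

If $l=0$, take $h(\zeta)=1/\zeta$, which has the same form. In both cases $q=\Phi/h$ is a polynomial. Its degree is at most $d$ because $\Phi=O(\zeta^{d-1})$ at infinity. For $|\zeta|>\beta$,

$$
\mathrm{Re}\,\zeta h(\zeta)=\sum_i\nu_i\,\mathrm{Re}\frac1{1-t_i/\zeta}\ge\frac12 .
$$

Comparing residues gives $\|v\|_\Omega^2=\sum_i\nu_iq(t_i)\le M$.

In the regular case, the real eigenvalues contribute at most $\|v\|_\Omega^2$ to $g\|v\|_*^2$. At a nonreal eigenvalue $\xi$ we have $\Phi(\xi)=\Omega'(\xi)v_\xi^THv_\xi$ and $|h(\xi)|\le1/|\mathrm{Im}\,\xi|$. Hence $g|v_\xi^THv_\xi|\le M$. There are at most $d$ such eigenvalues. □

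Let $q_j,h_j,M_j$ be the objects of Lemma 4.1 for $v=p_j$, and put

$$
\Gamma_d=4\,(12d+36)^d .
$$

We use the following form of the Remez inequality [5, Section 5.1]. If $G$ is a real polynomial of degree at most $d$, and $X$ is a subset of positive measure of an interval $J$, then

$$
\max_J|G|\le(4|J|/|X|)^d\sup_X|G|.
$$

**Lemma 4.2.** *Let $\Omega$ be definitizing of degree $d$, let $k\ge0$, and suppose that CG completes $k+d+1$ steps. Then some $j\in\{k+1,\dots,k+d+1\}$ satisfies*

$$
2\sqrt{M_{j-1}M_j}\le\Gamma_d\,\beta L\,|\rho_{j-1}|. \tag{11}
$$

**Proof:** Suppose that (11) fails for all these $j$. Then none of $q_k,\dots,q_{k+d+1}$ is identically zero.

*Step 1: two identities.* Introduce the functions of the second kind,

$$
f_j(\zeta)=p_j^TH(\zeta I-T)^{-1}z_0 .
$$

They are analytic for $|\zeta|>\beta$, and (8) gives $f_j=O(\zeta^{-j-1})$ at infinity.

The matrix $(s_i(\zeta)I-s_i(T))(\zeta I-T)^{-1}$ is a polynomial in $T$ of degree $i-1$ with the same leading coefficient as $s_i$. By (8), the difference

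$$
s_i(\zeta)f_j(\zeta)-p_j^TH(\zeta I-T)^{-1}p_i
$$

therefore vanishes for $i\le j$, and equals $-a_jp_j^THp_j=-\rho_j$ for $i=j+1$. Since $H(\zeta I-T)^{-1}$ is symmetric, we obtain

$$
\Omega\,s_jf_j=q_jh_j,\qquad s_{j-1}f_j-s_jf_{j-1}=\rho_{j-1}. \tag{12}
$$

*Step 2: choice of a circle.* Let $\zeta_i$ be the zeros of $q_j$, with multiplicity, and put

$$
G_j(\sigma)=\prod_i\frac{\sigma\beta-|\zeta_i|}{\beta+|\zeta_i|}.
$$

Then $|G_j(-1)|=1$, and $|q_j(\zeta)|\ge M_j|G_j(\sigma)|$ on the circle $|\zeta|=\sigma\beta$.

Let $\vartheta=(12d+36)^{-d}$. By the Remez inequality with $J=[-1,2]$, the set of $\sigma\in(1,2)$ with $|G_j(\sigma)|<\vartheta$ has measure at most $1/(d+3)$. (It is empty if $d=0$.) Only $d+2$ values of $j$ are involved, so some $\sigma\in(1,2)$ lies in none of these sets.

Fix the circle $|\zeta|=\sigma\beta$. On it, $|h_j|\ge1/(4\beta)$ and $|\Omega|\le L$. The first identity in (12) gives

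$$
|s_jf_j|\ge\frac{M_j}{\Gamma_d\beta L}>0,\qquad k\le j\le k+d+1. \tag{13}
$$

*Step 3: counting zeros.* Let $N(\varphi)$ be the number of finite zeros of $\varphi$ outside the circle, with multiplicity, and put

$$
\iota_j=N(s_j)-N(f_j).
$$

Since $h_j$ has no zeros there, (12) gives $N(s_j)+N(f_j)\le d$. Hence $|\iota_j|\le d$.

For $k<j\le k+d+1$, consider the rational function

$$
\psi_j=\frac{s_{j-1}f_j}{s_jf_{j-1}} .
$$

By (13), it has neither zeros nor poles on the circle. If it were real and negative at a point of the circle, then (12) and (13) would give

$$
|\rho_{j-1}|=|s_{j-1}f_j|+|s_jf_{j-1}|\ge2\sqrt{|s_{j-1}f_{j-1}|\,|s_jf_j|}\ge\frac{2\sqrt{M_{j-1}M_j}}{\Gamma_d\beta L}
$$

at that point. This is (11), which we have excluded. Thus $\psi_j$ has winding number zero on the circle, and it has equally many zeros and poles in the exterior, infinity included.

At infinity its numerator is $O(\zeta^{-2})$ and its denominator tends to $-\rho_{j-1}\ne0$. So $\psi_j$ has a zero of order at least two there, and

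$$
2+N(s_{j-1})+N(f_j)\le N(s_j)+N(f_{j-1}).
$$

In other words, $\iota_j\ge\iota_{j-1}+2$. Summing gives $\iota_{k+d+1}-\iota_k\ge2d+2$, which contradicts $|\iota_j|\le d$. □

### 4.2. Error bounds

The smallest errors attainable from the Krylov subspace are

$$
\varepsilon_k=\min_{e\in e_0+\mathcal K_k}\|e\|_*,\qquad \varepsilon_k^\Omega=\min_{e\in e_0+\mathcal K_k}\|e\|_\Omega .
$$

We can now prove the main result.

**Theorem 4.3.** *Let $v_0$ be arbitrary.*

*(a) Let $(H,P)$ be regular with index $d$, and let $\Omega$ be given by (5). If $k\ge0$ and CG completes $k+d+1$ steps, then some $j\in\{k+1,\dots,k+d+1\}$ satisfies*

$$
\|e_j\|_*\le K\,\varepsilon_{j-1},\qquad K=(d+1)\,\Gamma_d\,\kappa\,\frac Lg. \tag{14}
$$

*(b) Let $(H,P)$ be any pair with a definitizing polynomial $\Omega$ of degree $d$ such that $\Omega(0)\ne0$. If $k\ge d$ and CG completes $k+d+1$ steps, then some $j\in\{k+1,\dots,k+d+1\}$ satisfies*

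$$
\|e_j\|_\Omega\le\Gamma_d\,\kappa\,\frac{L}{|\Omega(0)|}\;\varepsilon^\Omega_{j-1-d}. \tag{15}
$$

**Proof:** Take $j$ from Lemma 4.2. Suppose that a seminorm and a number $\eta$ satisfy $|\rho_i|\le\eta\|p_i\|$ for $i=j-1,j$. By (7), $\rho_{j-1}z_j=\rho_{j-1}p_j-\rho_jp_{j-1}$, and so

$$
\|z_j\|\le\frac{2\|p_{j-1}\|\,\|p_j\|}{|\rho_{j-1}|}\,\eta. \tag{16}
$$

In case (a), (6) and (9) allow us to use $\|\cdot\|_*$ with $\eta=\varepsilon_{j-1}$. Lemma 4.1, (11) and (16) give

$$
\|z_j\|_*\le(d+1)\Gamma_d\,\beta\,(L/g)\,\varepsilon_{j-1}.
$$

Since $z_j=Te_j$, the second inequality in (6) yields (14).

In case (b), let $e$ attain $\varepsilon^\Omega_{j-1-d}$. Then $\Omega(T)e/\Omega(0)$ belongs to $e_0+\mathcal K_{j-1}$, so (9) gives $\rho_i=p_i^TWe/\Omega(0)$ for $i=j-1,j$. We may therefore use $\|\cdot\|_\Omega$ with $\eta=\varepsilon^\Omega_{j-1-d}/|\Omega(0)|$. Lemma 4.1, (11) and (16) give $\|z_j\|_\Omega\le\Gamma_d\beta L\eta$, and (15) follows. □

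Part (b) allows Jordan blocks, and its constant does not involve the separation $g$. If all eigenvalues in part (a) are positive, Chebyshev polynomials give the familiar rate

$$
\min_{k<j\le k+d+1}\|e_j\|_*\le2K\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|e_0\|_* .
$$

For simplified QMR we obtain a bound at every step, with no minimum over a window.

**Corollary 4.4.** *Let $(H,P)$ be regular with index $d$, and let $\mu_1,\mu_2>0$ satisfy $\mu_1\|e\|_*\le\|He\|_2\le\mu_2\|e\|_*$ for all real $e$. For every $v_0$ from which CG completes $k\ge d+1$ steps,*

$$
\|r_k^Q\|_2\le\sqrt{k+1}\;\frac{\mu_2}{\mu_1}\,K\,\|r^G_{k-d-1}\|_2 .
$$

**Proof:** Apply (14) to the indices $k-d,\dots,k$. Then use (10) and $\varepsilon_{k-d-1}\le\|r^G_{k-d-1}\|_2/\mu_1$. □

### 4.3. Sharpness of the index

The next theorem shows that (4) is the right quantity for each individual pair.

**Theorem 4.5.** *Let $(H,P)$ be regular with index $d\ge1$, and suppose that $T$ has a real eigenvalue. For every $B>0$ there is a starting point from which CG completes $d$ steps and*

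$$
\|e_j\|_*\ge B\|e_0\|_*,\qquad j=1,\dots,d.
$$

**Proof:** Take all the nonreal eigenvalues, and one real eigenvalue from each maximal run of equal type. This gives a set $\Lambda$ of $d+1$ points. Put $\omega(t)=\prod_{\lambda\in\Lambda}(t-\lambda)$.

Along the real points of $\Lambda$, both the type and the sign of $\omega'$ alternate. At a nonreal point, scaling the eigenvector gives $u^THu$ any nonzero complex value. Hence, for a suitable $\tau\in\{1,-1\}$, there is a real vector $z_0=\sum_{\lambda\in\Lambda}u_\lambda$ with

$$
Tu_\lambda=\lambda u_\lambda,\qquad u_\lambda^THu_\lambda=\tau/\omega'(\lambda).
$$

By partial fractions, $z_0^TH(\zeta I-T)^{-1}z_0=\tau/\omega(\zeta)$. Put $e_0=T^{-1}z_0$. Expanding at infinity and evaluating at zero, we find

$$
z_0^THT^iz_0=0\quad(0\le i<d),\qquad z_0^THe_0=-\tau/\omega(0)\ne0 .
$$

So for $1\le j\le d$, no element of $e_0+\mathcal K_j$ is $H$-orthogonal to $z_0$.

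By Section 3, this starting point is a limit of starting points from which CG completes $d$ steps. Suppose that their $j$th errors had a bounded subsequence, for some $1\le j\le d$. The vectors $z_0,\dots,T^{j-1}z_0$ are linearly independent, so a limit point would lie in $e_0+\mathcal K_j$. By (8) it would be $H$-orthogonal to $z_0$, which is impossible. Hence all $d$ errors tend to infinity, while the initial errors converge to $e_0$. □

Together, Theorems 4.3(a) and 4.5 show that, for such a pair, the longest run of iterates that can be simultaneously arbitrarily bad has length exactly $d$.

## 5. Regularized preconditioners

We return to (1)–(2), with $E$ diagonal and positive definite and $R$ diagonal and positive semidefinite. Primal regularization of the preconditioner is included in $E$. Dual regularization common to both matrices is included in $F$.

### 5.1. The Jacobi diagonal

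In general the answer to our question is negative, however well the eigenvalues are clustered.

**Theorem 5.1.** *Let $m\ge1$ and $0<\eta<1$. There is a system (1) with $n=2m$ and $F=0$ that has the following property. If $E=\mathrm{diag}(C)$ and $R$ has distinct diagonal entries in $(0,\eta)$, then all eigenvalues of $T$ satisfy $|\lambda-1|\le\eta$, and the pair is regular with $d=2m$. Consequently the first $2m$ CG errors can all be arbitrarily large relative to the initial error.*

**Proof:** Let $C$ and $A$ be block diagonal, with $m$ copies of

$$
\begin{bmatrix}1&-\eta\\-\eta&1\end{bmatrix}\qquad\text{and}\qquad\frac1{\sqrt2}\begin{bmatrix}1&1\end{bmatrix},
$$

respectively. In each block, the primal direction $(1,-1)$ gives the eigenvalue $1+\eta$, of positive type. On the direction $(1,1)/\sqrt2$ and the multiplier, $H$ and $P$ reduce to

$$
\begin{bmatrix}1-\eta&1\\1&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&1\\1&-r\end{bmatrix},
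$$

where $r$ is the corresponding entry of $R$. The characteristic equation is

$$
(1+r)\lambda^2-(2+r-r\eta)\lambda+1=0 .
$$

Its discriminant $r\,(r(1-\eta)^2-4\eta)$ is negative. The roots satisfy $|\lambda|^2=1/(1+r)$, so different blocks have different roots, and $|1-\lambda|^2=r\eta/(1+r)<\eta^2$. Thus the pair is regular with $d=2m$, and Theorem 4.5 applies. □

### 5.2. A few regularized pivots

The dynamic regularization used in [4] makes substantial changes only to unstable pivots. When these are few, the index is small, whatever the values of $m$ and $n$.

**Theorem 5.2.** *If $R$ has $s$ nonzero entries and the pair (1)–(2) is regular, then $d\le2s+2$.*

**Proof:** Write $v=(x',y')$ and $w=(I-T)v=(x,y)$. The second block of $Pw=(P-H)v$ reads

$$
Ax-Fy=R(y-y').
$$

Imposing $s$ linear conditions on $v$ makes the right-hand side vanish, and then $w^THw=x^TCx+y^TFy\ge0$. Hence $H$, restricted to the range of $I-T$, has at most $s$ negative eigenvalues.

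This range is the $H$-orthogonal sum of the real invariant subspaces of the eigenvalues other than one. Each real eigenvalue of negative type contributes a negative direction. So does each conjugate pair, since $H$ takes the value $2\,\mathrm{Re}(c^2u^THu)$ on $cu+\bar c\bar u$. Allowing for the eigenvalue one, there are at most $s+1$ conjugate pairs and real eigenvalues of negative type altogether. Each adds at most two to (4). □

The multiple eigenvalue one is compatible with regularity. If $F$ is positive definite and $C-E$ is nonsingular, its eigenspace is $\{(0,y):Ry=0\}$, on which $H$ is negative definite.

### 5.3. A scaled diagonal

Every dual pivot may be regularized if $E$ underestimates $C$. Eigenvalue bounds for preconditioners with $H-P$ definite are known [18, 21], and we include a short derivation. The new statement is the bound for the unmodified recurrence (7). Here Christoffel's formula for orthogonal polynomials, written in vector form, gives a better constant than Theorem 4.3.

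**Theorem 5.3.** *Assume that $E\prec C\preceq\beta_0E$ and $0\prec R\preceq\varrho\,(F+AC^{-1}A^T)$. Then the pair is regular with $d=1$, the polynomial $\Omega(t)=t-1$ is definitizing, and $\|\cdot\|_\Omega$ is a norm. Put $\kappa_0=(2+\varrho)\beta_0$. For every $v_0$ from which CG completes $k+1$ steps,*

$$
\min\{\|e_k\|_\Omega,\|e_{k+1}\|_\Omega\}\le(1+\sqrt2\beta_0)\,\varepsilon_k^\Omega\le2(1+\sqrt2\beta_0)\left(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\right)^k\|e_0\|_\Omega .
$$

**Proof:** The matrix $H-P=\mathrm{diag}(C-E,R)$ is positive definite, and $(H-P)T=H(T-I)=W$ is symmetric. Thus $T$ is diagonalizable, with real eigenvalues different from one.

For $\lambda<1$ or $\lambda>\beta_0$, the leading block of $H-\lambda P$ is definite. Its Schur complement is

$$
\lambda R-(1-\lambda)F-(1-\lambda)^2A(C-\lambda E)^{-1}A^T .
$$

This matrix is negative definite for $\lambda\le0$ and positive definite for $\lambda>\beta_0$. For $0<\lambda<1$ it is bounded above by

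$$
\bigl(\lambda\varrho-(1-\lambda)^2\bigr)(F+AC^{-1}A^T),
$$

which is negative definite if $\lambda<1/(2+\varrho)$. The spectrum therefore lies in $[1/(2+\varrho),\beta_0]$. It follows that $W\succ0$ and that the type of $\lambda$ is the sign of $\lambda-1$. Both types occur because $H$ is indefinite, so $d=1$.

Let $e$ attain $\varepsilon_k^\Omega$, so that $e^TW\mathcal K_k=0$. Then $(I-T)e$ belongs to $e_0+\mathcal K_{k+1}$ and is $H$-orthogonal to $\mathcal K_k$. By (8), the vectors with these two properties form the line through $e_k$ and $e_{k+1}$. Hence, for some real $c$,

$$
-Te=c\,(e_k-e)+(1-c)(e_{k+1}-e).
$$

The first difference lies in $\mathcal K_k$. The second is $W$-orthogonal to $\mathcal K_k$, because $(T-I)\mathcal K_k\subset\mathcal K_{k+1}$. Since $c^2+(1-c)^2\ge1/2$, one of the two differences has norm at most $\sqrt2\|Te\|_\Omega\le\sqrt2\beta_0\varepsilon_k^\Omega$. This proves the first inequality. The second is the Chebyshev bound. □

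Let $Q$ be positive definite and $D=\mathrm{diag}(Q)$. By [4, Corollary 4.5], the hypothesis on $E$ holds for

$$
E=\gamma\,\mathrm{diag}(C),\qquad 0<\gamma<\lambda_{\min}(D^{-1}Q),\qquad \beta_0=\lambda_{\max}(D^{-1}Q)/\gamma .
$$

One value of $\gamma$ serves for all interior point iterations, and the sparsity of the factorization is unchanged. The barrier term enters the constants only through $\varrho$.

## 6. Conclusions

For a regular pair of symmetric matrices, CG produces a nearly optimal iterate at least once in every $d+1$ steps, from any starting point that avoids exact breakdown. If the preconditioned matrix has a real eigenvalue, no shorter interval has this property. Simplified QMR consequently follows full GMRES with a delay of $d+1$ steps, up to the factor in Corollary 4.4.

Clustering of the eigenvalues alone does not justify regularizing only the preconditioner, since the index can then be $2m$. The index is at most $2s+2$ for a regular pair with $s$ regularized dual pivots. It equals one when all dual pivots are regularized and the diagonal underestimates the leading block.

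The analysis assumes exact arithmetic, and we report no computations. We do not claim that $\Gamma_d$ is the best constant. Its true growth with $d$ remains open.
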